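\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\inp}{\smallskip\makebox[1.3cm][l]{\em Input}}
\newcommand{\out}{\makebox[1.3cm][l]{\em Output}}

\title{Recovering Delta-Separated Signals in Sublinear Time\\ from the Optimal Number of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a measurement matrix and a recovery algorithm for the $\Delta$-separated sparsity model of Hegde, Duarte and Cevher (2009). The number of measurements is optimal up to a constant factor, and one matrix serves for all signals of the model and all noise vectors. For $k$ spikes in a signal of length $n$, an iteration takes time $(n/\Delta)\log^{O(1)}n$. This is nearly linear in $k$ whenever separation saves more than a constant factor in measurements. The earlier algorithms for the model need time $\Omega(n)$.

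Along the way we construct Johnson--Lindenstrauss transforms of optimal dimension that, for fixed distortion, can be applied in nearly linear time regardless of the number of points.
\end{abstract}

\section{Introduction}

The more we know about a signal in advance, the fewer measurements we need to determine it. Ideally, such knowledge would also shorten the computation that turns the measurements back into the signal. We show that it does so for spike trains.

A set $I\subseteq\{1,\ldots,n\}$ is \emph{$\Delta$-separated} if any two of its elements differ by at least $\Delta$, and a vector is $\Delta$-separated if its support is. Let $\M$ be the set of all $x\in\R^n$ whose support is contained in a $\Delta$-separated set of size exactly $k$. We assume that $\Delta\le n$ and that the \emph{slack}
\[
s=n-1-(k-1)\Delta
\]
is non-negative, as otherwise there is no such set. The \emph{recovery problem} asks for an $m\times n$ matrix $A$ and an algorithm that, given $y=Ax+e$ with $x\in\M$, finds $x$ up to an error of $O(\|e\|)$. All vector norms are Euclidean.

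Hegde, Duarte and Cevher~\cite{HDC} proposed this model for neurons with a refractory period. They showed that $m=O(k\log(2+s/k))$ measurements suffice. For a neuron that fires at close to its maximal rate this can be as small as $O(k)$, whereas arbitrary $k$-sparse vectors require $\Omega(k\log(n/k))$ measurements.

Their algorithm repeatedly projects a vector onto the model by linear programming, and later work concentrated on this step. Bruhn and Schaudt~\cite{BS} found linear time head and tail approximations for the projection onto vectors with at most $k$ separated spikes. M\k{a}dry, Mitrovi\'c and Schmidt~\cite{MMS} project exactly onto $\M$ in nearly linear time. They also record a reduction to $k$-link paths in Monge graphs, a problem that Chi and Lian~\cite{CL} recently solved in $O(n\log n)$ time.

Two obstacles remain, however fast the projection is. First, the vector to be projected has $n$ entries, although both the input and the output of the recovery problem may have size $O(k)$. Second, every iteration multiplies by $A$ and $A^\top$. This costs $\Theta(mn)$ for the matrices used in~\cite{BS}, and about $n+m^2$ for the fastest matrices with the optimal number of rows that we know of. We remove both obstacles.

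\begin{theorem}\label{thm:main}
There are a matrix $A$ with $m=O(k\log(2+s/k))$ rows and a deterministic algorithm with the following properties. Every $x\in\M$ satisfies $\|Ax\|\le\|x\|$. For every $x\in\M$, every $e\in\R^m$ and every integer $t\ge1$, the algorithm computes from $y=Ax+e$ a $k$-sparse $\Delta$-separated vector $\hat x$ with
\[
\|x-\hat x\|\le 2^{-t}\|x\|+C\|e\|
\]
in time $t\cdot\frac n\Delta\cdot\log^{O(1)}n$. Here $C$ is an absolute constant.
\end{theorem}

The matrix is drawn at random, once. With probability at least $0.8$ it works for all $x$ and $e$ simultaneously. It is described by $(n/\Delta)\log^{O(1)}n$ numbers.

The number of rows is optimal; see Proposition~\ref{prop:lower}. If $s\le k\Delta$ then $n/\Delta\le2k$, so that an iteration takes time $k\log^{O(1)}n$. Up to logarithmic factors, this is the time needed to write down the answer. If $s>k\Delta$ then $n<2s$, and separation saves only a constant factor in measurements anyway.

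To overcome the second obstacle we prove a statement that does not refer to the model.

\begin{theorem}\label{thm:jl}
Let $0<\delta<1$ and $1\le d\le N$. There is a random matrix $\Phi$ with $N$ columns and $O(\delta^{-2}d)$ rows such that $\Phi$ and $\Phi^\top$ can be applied to a vector in time
\[
O(N\log N)+d\cdot(\delta^{-1}\log N)^{O(1)},
\]
and such that for every $X\subseteq\R^N$ with $|X|\le \exp(d)$, with probability at least $0.9$,
\begin{equation}\label{eq:jl}
(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2\quad\text{for all }x\in X.
\end{equation}
\end{theorem}

Fast transforms of this kind go back to Ailon and Chazelle~\cite{AC}. To our knowledge, the earlier ones with the optimal number of rows run in nearly linear time only for $d$ up to about $\sqrt N$; see~\cite{AL,AR,JPSSS}. Beyond that range, nearly linear time was obtained at the price of additional logarithmic factors in the number of rows~\cite{KW}. These factors would cancel the whole benefit of the model. By the net argument of~\cite{BDDW}, Theorem~\ref{thm:jl} also yields, for every $k$, matrices with the ordinary restricted isometry property, $O(k\log(2n/k))$ rows and nearly linear multiplication time.

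\medskip
Sublinear time recovery has been studied extensively. The schemes of Gilbert, Li, Porat and Strauss~\cite{GLPS} and of Nakos and Song~\cite{NS} succeed with good probability for each fixed signal, and the latter extends to block sparsity. Those of~\cite{PS,GLPS2} work for all signals at once, with an error bound in the $\ell_1$-norm. Kyrillidis and Cevher~\cite{KC} consider structured models. Applied to $\M$, all of these use $\Omega(k\log(n/k))$ measurements. We borrow from~\cite{GLPS} the use of an error-correcting code to locate a single spike.

\section{A staircase formulation}\label{sec:stair}

Cut the index set into $K=\lceil n/\Delta\rceil$ \emph{windows} of length $\Delta$. The index $(w-1)\Delta+c+1$ with $0\le c<\Delta$ lies in window $w$ and has \emph{offset} $c$. A separated vector has at most one non-zero entry per window. When the slack is small, the offsets of these entries move slowly.

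To make this precise, assume that $s\le k\Delta$, and put
\[
q=2+\lfloor s/k\rfloor\quad\text{and}\quad h=\lceil\log_2(k+1)\rceil.
\]
Then $s<kq$, $h\le k$ and $K\le 2k$. We append empty windows so that $h$ divides $K$, after which $K\le3k$. Every offset is written with three digits:
\[
c=c^{\hi}\cdot hq+c^{\md}\cdot q+c^{\lo},\qquad 0\le c^{\md}<h,\quad 0\le c^{\lo}<q.
\]
Note that $c\le s$ implies $c^{\hi}<k<2^h$.

A \emph{move} on $\{0,\ldots,h-1\}$ either adds $1$ modulo $h$ or resets to $0$. The \emph{cost} of a sequence in this set is the least total number of moves needed to pass from each term to the next.

\begin{lemma}\label{lem:stair}
Let $s\le k\Delta$ and $x\in\M$. There are reals $a_1,\ldots,a_K$ and offsets $c_1,\ldots,c_K\le s$ such that window $w$ of $x$ holds $a_w$ at offset $c_w$ and zeros elsewhere, and such that
\begin{enumerate}[\rm(i)]
\item the sequence $c_1^{\hi},\ldots,c_K^{\hi}$ changes its value at most $2k/h$ times; and
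\item the sequence $c_1^{\md},\ldots,c_K^{\md}$ has cost at most $2k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The support of $x$ lies in a set $\{1+(j-1)\Delta+u_j: 1\le j\le k\}$ with $0\le u_1\le\ldots\le u_k\le s$. The $j$th element has offset $u_j\bmod\Delta$. A window that contains none of these elements receives $a_w=0$ and the offset of the preceding element, or of the first element if none precedes it. Thus the $c_w$ are the residues of a non-decreasing sequence in $\{0,\ldots,s\}$.

Let $g$ be a positive integer and follow $\lfloor(u\bmod\Delta)/g\rfloor$ as $u$ runs from $0$ to $s$. If $\Delta\le g$, it is constant. Otherwise it increases by one at most $s/g$ times, it is reset to $0$ at most $s/\Delta\le s/g$ times, and it changes in no other way. Taking $g=hq$ gives (i), and taking $g=q$ gives (ii).
\end{proof}

We will measure and recover the three digits separately. For the low digit we can afford $O(\log q)$ measurements in every window. For the other two we group the windows into \emph{bands} of $h$ consecutive windows.

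The high digit has too many possible values to search through. However, if we replace each spike by $a_w$ times a short codeword for $c_w^{\hi}$, then each band becomes a small matrix, and by (i) these matrices have constant rank on average. We recover them from this fact alone. The middle digit has only $h$ possible values, so that (ii) can be exploited by dynamic programming.

Call $\Sigma\subseteq\R^N$ \emph{recoverable from $m$ measurements in time $\tau$} if there is an $m\times N$ matrix $\Phi$ with $\|\Phi z\|^2\le\frac54\|z\|^2$ on $\Sigma$, together with an algorithm that, for all $z\in\Sigma$, $e\in\R^m$ and $t\ge1$, computes from $\Phi z+e$ in time $t\tau$ a vector $\hat z$ with
\[
\|z-\hat z\|\le2^{-t}\|z\|+6\|e\|.
\]
We regard tuples of matrices as vectors. The two statements we need are as follows; $J,h,D,T$ are arbitrary positive integers.

\begin{lemma}\label{lem:rank}
The set of $J$-tuples of $h\times D$ matrices whose ranks sum to at most $T$ is recoverable from $O(T(h+D+\log(2+J/T)))$ measurements in time $J(hD\log J)^{O(1)}$.
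\end{lemma}

An $h\times h$ matrix, with columns numbered from $0$, \emph{follows} a sequence $p_1,\ldots,p_h$ if, for each $w$, its $w$th row vanishes outside column $p_w$.

\begin{lemma}\label{lem:path}
The set of $J$-tuples of $h\times h$ matrices that follow sequences of total cost at most $T$ is recoverable from $O(Jh+T)$ measurements in time $J(h\log J)^{O(1)}$.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:rec}, where we also derive Theorem~\ref{thm:main} from them.

\section{Preliminaries}

We put $[n]=\{1,\ldots,n\}$, and $\log u$ stands for $\max(2,\log_2u)$. For a matrix $M$, the operator norm is $\|M\|$, the Frobenius norm is $\|M\|_F$, and $M_{S',S}$ is the submatrix with rows $S'$ and columns $S$. The unit ball of a $p$-dimensional normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^p$.

As in~\cite{BS}, an arithmetic operation on reals takes one step. Sparse vectors are stored as lists. We follow the usual convention of charging polynomial time for a singular value decomposition. It is only applied to matrices with $O(\log n)$ rows and columns, and we note in Section~\ref{sec:rec} that it need not be exact.

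Apart from standard concentration inequalities we use four known results. The first is the main lemma in Section~3 of Rudelson and Vershynin, applied to the rows of a Hadamard matrix.

\begin{theorem}[Rudelson and Vershynin~\cite{RV}]\label{thm:rv}
Let $H$ be the orthogonal $N\times N$ Walsh--Hadamard matrix, and let $F=H\operatorname{diag}(\epsilon_1,\ldots,\epsilon_N)H$ with independent uniform signs $\epsilon_i$. Then, for $2\le p\le N$,
\[
\E\max_{|S|\le p}\|F_{S,S}\|=O\big(\sqrt{p/N}\,\log^2N\big).
\]
\end{theorem}

\begin{theorem}[Krahmer and Ward~\cite{KW}]\label{thm:kw}
Let $0<\delta<1$ and $d\ge1$. There is a random matrix $\Phi$ with $N$ columns and $O(\delta^{-2}d\log^4N)$ rows such that $\Phi$ and $\Phi^\top$ can be applied in time $O(N\log N)$, and such that every $X\subseteq\R^N$ with $|X|\le\exp(d)$ satisfies~\eqref{eq:jl} with probability at least $0.99$.
\end{theorem}

\begin{theorem}[Bandeira, Boedihardjo and van Handel~\cite{BBH}]\label{thm:bbh}
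Let $Z$ be a $d\times d$ matrix whose entries are jointly Gaussian with mean zero. Put
\[
\sigma^2=\max\big(\|\E ZZ^\top\|,\|\E Z^\top Z\|\big)\quad\text{and}\quad v^2=\max_{\|M\|_F=1}\E\langle M,Z\rangle^2.
\]
Then $\E\|Z\|=O(\sigma+v\log^{3/2}d)$.
\end{theorem}

Finally, there are binary codes of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time; see for instance Spielman~\cite{Sp}. We use them in the following form.

\begin{lemma}\label{lem:code}
For every integer $p\ge1$ there are unit vectors $\varphi_p(c)\in\R^{O(p)}$, for $0\le c<2^p$, and a decoder that maps every vector $v$ to a pair $(\hat a,\hat c)$ such that, for all $a\in\R$ and all $c$,
\[
|\hat a-a|=O(\|v-a\varphi_p(c)\|),\qquad\text{and}\qquad \hat c=c\ \text{ or }\ |a|=O(\|v-a\varphi_p(c)\|).
\]
Both $\varphi_p$ and the decoder can be evaluated in time $p^{O(1)}$.
\end{lemma}
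\begin{proof}
Take a code with words $\chi(c)\in\{\pm1\}^{\ell}$, $\ell=O(p)$, that corrects $\theta\ell$ errors, where $0<\theta<1$ is a constant. Put $\varphi_p(c)=(1,\chi(c)/\sqrt\ell)/\sqrt2$. Given $v=(v_0,\ldots,v_\ell)$, set $\hat a=\sqrt2v_0$ and obtain $\hat c$ by decoding the signs of $v_0v_1,\ldots,v_0v_\ell$. The first claim is clear. If $\|v-a\varphi_p(c)\|^2<\theta a^2/2$, then $v_0$ has the sign of $a$ and fewer than $\theta\ell$ other entries have the wrong sign. Hence $\hat c=c$.
\end{proof}

\section{Projection band by band}\label{sec:proj}

Lemmas~\ref{lem:rank} and~\ref{lem:path} fit into a common setting. We are given closed sets $C_0\subseteq\ldots\subseteq C_L$ of matrices, each invariant under scalar multiplication, and we consider
\[
\Sigma(T)=\Big\{(z_1,\ldots,z_J): z_j\in C_{\ell_j}\text{ for some }\ell_1,\ldots,\ell_J\text{ with }\sum_j\ell_j\le T\Big\}.
\]
In the \emph{rank case}, $C_\ell$ consists of the $h\times D$ matrices of rank at most $\ell$, and $L=h$. A nearest point in $C_\ell$ is given by the singular value decomposition.

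In the \emph{path case}, $C_\ell$ consists of the $h\times h$ matrices that follow a sequence of cost at most $\ell$, and $L=h^2$. To find a nearest point we have to maximize the sum of the squared entries along such a sequence. Dynamic programming over the current row, the current column and the number of moves used does this in time $h^{O(1)}$.

We combine the solutions for the single bands by their marginal gains, as Bruhn and Schaudt~\cite[Algorithm~2]{BS} do for their blocks. Our gains need not be monotone. As is customary for the multiple-choice knapsack problem, we therefore pass to convex envelopes.

\begin{algorithm}[ht]\caption{}\label{alg:proj}
\inp A tuple $v=(v_1,\ldots,v_J)$ and a budget $T$.\\
\out A tuple $P(v)$.
\begin{algorithmic}[1]
\State Set $L'=\min(L,T)$. Compute $f_j(\ell)=\dist(v_j,C_\ell)^2$ for $j\in[J]$ and $0\le\ell\le L'$, and the lower convex envelope $g_j$ of $f_j$.
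\State Sort the pairs $(j,\ell)\in[J]\times[L']$ by decreasing gain $g_j(\ell-1)-g_j(\ell)$, breaking ties lexicographically.
\State Select the first $T$ pairs, or all pairs if there are fewer. Let $\ell_j$ be the number of selected pairs with first entry $j$.
\State Raise each $\ell_j$ to the least $\ell\ge\ell_j$ with $g_j(\ell)=f_j(\ell)$.
\State Return, for each $j$, a point of $C_{\ell_j}$ nearest to $v_j$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:proj}
The output of Algorithm~\ref{alg:proj} lies in $\Sigma(2T)$, and $\|v-P(v)\|\le\|v-z\|$ for all $z\in\Sigma(T)$.
\end{lemma}
\begin{proof}
As $f_j$ is non-increasing, the gains of band $j$ are non-negative and non-increasing in $\ell$. The pairs selected in band $j$ are thus $(j,1),\ldots,(j,\ell_j)$. For any $\ell'_1,\ldots,\ell'_J$ with sum at most $T$, the quantity $\sum_j(g_j(0)-g_j(\ell'_j))$ is a sum of at most $T$ gains. After line~3 we therefore have
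\[
\sum_jg_j(\ell_j)\le\sum_jg_j(\ell'_j)\le\sum_jf_j(\ell'_j).
\]
Line~4 does not increase the left-hand side, and turns it into $\|v-P(v)\|^2$.

If line~4 changes $\ell_j$, then $0<\ell_j<L'$ and the pairs $(j,\ell_j)$ and $(j,\ell_j+1)$ have the same gain. They are then adjacent in the sorted order, and the selection ends between them. This happens for at most one $j$, so the final sum of the $\ell_j$ is at most $T+L'\le2T$.
\end{proof}

\section{Fast measurements}

In this section we prove Theorem~\ref{thm:jl}. We split the coordinates into blocks and first construct a matrix that is nearly isometric on all vectors supported on few blocks. There are so few such supports that a weak tail bound suffices for each of them. A random rotation inside every block then takes care of arbitrary vectors.

Let $d\le N$ be powers of two, and put $\rho=d/N$. Let $\kappa$ be the largest power of two not exceeding $c_0\rho/\log^4N$, where $c_0$ is a small constant. With a large constant $C_*$, put
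\[
\eta=\frac{\rho\kappa}{64},\qquad b=\frac1{\eta\rho},\qquad B=\frac Nb=\eta d,\qquad r=\lceil C_*\delta^{-2}\rho b\rceil,\qquad m=rB.
\]
Then $m=O(\delta^{-2}d)$ and $b=O(\rho^{-3}\log^4N)$. For the next three lemmas we assume
\begin{equation}\label{eq:assume}
\eta B\ge16\quad\text{and}\quad r\le b.
\end{equation}
Split $[N]$ into $B$ \emph{blocks} of size $b$, and call a union of blocks a \emph{block set}. The transform is
\[
G\,F\,\Pi\,R,
\]
with independent factors. The matrix $R$ is block diagonal with $B$ independent uniformly random orthogonal $b\times b$ blocks. The matrix $\Pi$ is a uniformly random permutation matrix, and $F$ is the symmetric orthogonal matrix of Theorem~\ref{thm:rv}. Finally, $G$ is block diagonal with $r\times b$ blocks $G_1,\ldots,G_B$, whose entries are independent Gaussians of mean $0$ and variance $1/r$. The product and its transpose can be applied in time $O(Nb)$.

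\begin{lemma}\label{lem:flat}
With probability at least $0.98$, the orthogonal matrix $U=F\Pi$ satisfies
\begin{equation}\label{eq:flat}
\|U_{S',S}\|\le4\sqrt\rho\quad\text{for all block sets $S,S'$ with }|S|=d\text{ and }|S'|=\eta N.
\end{equation}
\end{lemma}
\begin{proof}
If $c_0$ is small enough, then by Theorem~\ref{thm:rv} and Markov's inequality, with probability at least $0.99$ every principal submatrix of $F$ of order at most $2\kappa N$ has norm at most $\sqrt\rho$. Fix such an $F$.

Fix also $S$, $S'$ and a unit vector $y$ supported on $S'$. As $\eta\le\kappa$, the $\kappa N$ largest entries of $Fy$ in absolute value have norm at most $\sqrt\rho$. Every other entry has square at most $1/(\kappa N)$. The restriction of $U^\top y=\Pi^\top Fy$ to $S$ consists of $\rho N$ entries of $Fy$, sampled without replacement. By the Chernoff bound, which is valid for such samples, the squares of the sampled small entries sum to more than $2\rho$ with probability at most $\exp(-\rho\kappa N/3)\le\exp(-21\eta N)$. Outside this event the restriction has norm at most $\sqrt{3\rho}$.

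There are at most $4^B\le4^{\eta N}$ pairs $S,S'$. For each pair we let $y$ run through a $\frac12$-net of the unit vectors supported on $S'$, of size at most $5^{\eta N}$. The total failure probability is at most $20^{\eta N}\exp(-21\eta N)<0.01$. Passing from the net to all unit vectors costs a factor of $2$, and $2\sqrt3<4$.
\end{proof}

The expectation bound in the next proof rests on Theorem~\ref{thm:bbh}. Chenakkod, Derezi\'nski, Dong and Rudelson~\cite{CDDR} have used related random matrix results to embed a single subspace in optimal dimension. We need to embed exponentially many.

\begin{lemma}\label{lem:block}
Fix an orthogonal $U$ that satisfies~\eqref{eq:flat}, and put $M=(GU)^\top GU-I$. With probability at least $0.98$,
\begin{equation}\label{eq:block}
\|M_{S,S}\|\le\delta\quad\text{for all block sets $S$ with }|S|=d.
\end{equation}
\end{lemma}
\begin{proof}
Put $\gamma=\sqrt{d/m}=\sqrt{\rho b/r}$. Then $\gamma\le\delta/\sqrt{C_*}$ and $r=1/(\eta\gamma^2)\ge\gamma^{-2}\log^4N$. Put $\beta=\sqrt\rho\,\|G\|$. The standard bounds for the norm of a Gaussian matrix give
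\begin{equation}\label{eq:beta}
\E\beta\le\sqrt{\rho/r}\,\big(\sqrt r+\sqrt b+\sqrt{2\ln B}\big)\le4\gamma.
\end{equation}
Fix $S$. Let $V$ be the $N\times d$ matrix formed by the columns of $U$ in $S$, and let $V_j$ consist of the rows of $V$ in block $j$. Then $V^\top V=I$, and $\|V_j\|\le4\sqrt\rho$ by~\eqref{eq:flat}. Put $Y=GV$. We first prove
\begin{equation}\label{eq:alpha}
\alpha:=\E\|Y^\top Y-I\|=O(\gamma).
\end{equation}

Let $Y'=G'V$ be an independent copy of $Y$. We have $\E Y^\top Y=I$, and the pair $(Y+Y',Y-Y')/\sqrt2$ is distributed as $(Y,Y')$. Hence
\[
\alpha\le\E\|Y^\top Y-Y'^\top Y'\|=\E\|Y^\top Y'+Y'^\top Y\|\le2\,\E\|Y^\top Y'\|.
\]
Condition on $G$. Then $Z=Y^\top G'V$ is a centred Gaussian matrix, and we estimate the parameters in Theorem~\ref{thm:bbh}.

The matrix $\E\,G'VV^\top G'^\top$ is diagonal, with entries $\|V_j\|_F^2/r\le16\rho b/r$. Thus
\[
\|\E ZZ^\top\|\le16\gamma^2\|Y\|^2.
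\]
The matrix $\E\,G'^\top YY^\top G'$ is diagonal, with entries $\|G_jV_j\|_F^2/r$. Since $G_jV_j$ has $r$ rows, each of these is at most $\|G_jV_j\|^2$. Thus
\[
\|\E Z^\top Z\|\le16\beta^2.
\]
For $\|Q\|_F=1$, the variable $\langle Q,Z\rangle=\langle YQV^\top,G'\rangle$ has variance at most $\|Y\|^2/r$. By the lower bound on $r$, this gives $v\log^{3/2}d\le\gamma\|Y\|$.

Theorem~\ref{thm:bbh} now bounds the conditional expectation of $\|Z\|$ by $O(\gamma\|Y\|+\beta)$. We average over $G$, using~\eqref{eq:beta} and $\E\|Y\|\le1+\alpha$, and obtain $\alpha=O(\gamma(1+\alpha))$. For large $C_*$ this implies~\eqref{eq:alpha}.

\medskip
Next we turn~\eqref{eq:alpha} into a bound for all $S$ at once. Let $\mathcal V$ be the set of unit vectors in the range of $V$. For $z\in\mathcal V$, obtain $z^\flat$ by setting the $\eta B$ blocks of largest norm to zero. Then $\|z-z^\flat\|\le4\sqrt\rho$ by~\eqref{eq:flat}, and every block of $z^\flat$ has squared norm at most $1/(\eta B)$. Define
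\[
\psi_S(G)=\sup_{z\in\mathcal V}\big|\|Gz\|-1\big|\quad\text{and}\quad\psi^\flat_S(G)=\sup_{z\in\mathcal V}\big|\|Gz^\flat\|-1\big|.
\]
We have $|\psi_S-\psi_S^\flat|\le4\beta$ and $\psi_S\le\|Y^\top Y-I\|$. Hence $\E\psi_S^\flat=O(\gamma)$.

If $\tilde G$ has the same block diagonal shape as $G$, then
\[
\|(G-\tilde G)z^\flat\|^2\le\|G-\tilde G\|_F^2/(\eta B).
\]
So $\psi_S^\flat$, as a function of the standard Gaussian entries of $\sqrt r\,G$, has Lipschitz constant at most $(\eta m)^{-1/2}$. Gaussian concentration yields
\[
\Pr\big[\psi_S^\flat>\E\psi_S^\flat+2\gamma\big]\le\exp(-2\gamma^2\eta m)=\exp(-2B).
\]
There are at most $2^B$ sets $S$, and $2^B\exp(-2B)<0.01$. The variable $\beta$ does not depend on $S$, and by~\eqref{eq:beta} it is at most $400\gamma$ with probability at least $0.99$. With probability at least $0.98$ we thus have $\psi_S=O(\gamma)$ for all $S$. For large $C_*$ this gives~\eqref{eq:block}.
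\end{proof}

The last step is the argument of Krahmer and Ward~\cite{KW}, with rotations of blocks in place of signs of coordinates. The point is that the exponent counts coordinates, although~\eqref{eq:block} only concerns block sets.

\begin{lemma}\label{lem:rot}
Fix a symmetric $M$ that satisfies~\eqref{eq:block}. For every unit vector $x\in\R^N$,
\[
\Pr\big[|\langle Rx,MRx\rangle|>4\delta\big]\le2\exp(-d/512).
\]
\end{lemma}
\begin{proof}
Let $x_j$ be the part of $x$ in block $j$. Sort the blocks by decreasing $\|x_j\|$ and, in this order, combine them into block sets $S_0,S_1,\ldots$ of size $d/2$. Let $\omega_i$ be the largest $\|x_j\|$ in $S_i$. For $i\ge1$, the number $\omega_i^2$ is at most the average of $\|x_j\|^2$ over the blocks of $S_{i-1}$. Therefore
\begin{equation}\label{eq:omega}
\sum_{i\ge1}\omega_i^2\le2b/d.
\end{equation}

Obtain $M'$ from $M$ by setting the diagonal $b\times b$ blocks to zero. By~\eqref{eq:block}, we have $\|M-M'\|\le\delta$ and $\|M'_{S_i,S_l}\|\le2\delta$ for all $i,l$. Write $Rx=z'+z''$, where $z'$ is the part on $S_0$. Then
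\[
|\langle Rx,MRx\rangle|\le3\delta+|W(z'')|,\quad\text{where }W(u)=2\langle z',M'u\rangle+\langle u,M'u\rangle.
\]
We condition on $z'$ and compare $z''$ with a Gaussian vector.

Let $g\in\R^N$ be standard Gaussian with blocks $g_j$, and let $\mu=\E\|g_j\|\ge\sqrt{b/2}$. We may realize the blocks of $z''$ outside $S_0$ as $\|x_j\|\,g_j/\|g_j\|$. Let $\Lambda$ be the diagonal matrix that is $0$ on $S_0$ and $\|x_j\|/\mu$ on every other block $j$. Then $\Lambda g$ arises from $z''$ by multiplying the blocks with the factors $\|g_j\|/\mu$. These have mean $1$ and are independent of each other and of $z''$. Since $W$ is affine in each block separately, $\E[W(\Lambda g)\mid z'']=W(z'')$. By Jensen's inequality,
\[
\E\exp(\lambda W(z''))\le\E\exp(\lambda W(\Lambda g))\quad\text{for all }\lambda\in\R.
\]

Now $W(\Lambda g)=\langle p,g\rangle+\langle g,Qg\rangle$ with $p=2\Lambda M'z'$ and $Q=\Lambda M'\Lambda$, and $Q$ has trace zero. By~\eqref{eq:omega}, the sum $\zeta=\sum_{i\ge1}\omega_i^2/\mu^2$ is at most $4/d$. Splitting along the sets $S_i$ we get
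\[
\|p\|^2\le16\delta^2\zeta\le\frac{64\delta^2}d,\qquad
\|Q\|\le2\delta\zeta\le\frac{8\delta}d,\qquad
\|Q\|_F^2\le\frac d2(2\delta)^2\zeta^2\le\frac{32\delta^2}d.
\]
Diagonalizing $Q$ shows that, whenever $|\lambda|\,\|Q\|\le\frac14$,
\[
\ln\E\exp(\lambda W(\Lambda g))\le\lambda^2\big(\|p\|^2+2\|Q\|_F^2\big)\le128\lambda^2\delta^2/d.
\]
With $\lambda=\pm d/(256\delta)$, Markov's inequality gives $\Pr[|W(z'')|>\delta]\le2\exp(-d/512)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jl}]
We first apply Theorem~\ref{thm:kw} with distortion $\delta/3$, unless this would increase the dimension. After padding with zeros we arrive in a dimension $N'=O(\min(N,\delta^{-2}d\log^4N))$ that is a power of two. It remains to embed the image of $X$ with distortion $\delta/3$.

Let $d'$ be the least power of two with $d'\ge512(d+6)$. We use the construction above with $N'$, $d'$ and $\delta/12$ in place of $N$, $d$ and $\delta$. If $d'>N'$ or $r>b$, then $N'=O(\delta^{-2}d)$ and nothing is left to do. Otherwise, note that $1/\rho$, $1/\eta$ and $b$ are all bounded by $(\delta^{-1}\log N)^{O(1)}$. If $\eta B<16$, then so is $N'<16b/\eta$, and a dense Gaussian matrix with $O(\delta^{-2}d)$ rows is fast enough.

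In the remaining case~\eqref{eq:assume} holds. We apply Lemmas~\ref{lem:flat} and~\ref{lem:block}, and then Lemma~\ref{lem:rot} to each of the at most $\exp(d)$ points. The total failure probability is at most $0.01+0.02+0.02+2\exp(-6)<0.1$. The running time is $O(N\log N+N'b)$.
\end{proof}

\section{Recovering $\Delta$-separated signals}\label{sec:rec}

We return to the sets $\Sigma(T)$ of Section~\ref{sec:proj}, and recover their elements by iterative hard thresholding~\cite{BD,Bl}.

\begin{lemma}\label{lem:iht}
Suppose that
\begin{equation}\label{eq:rip}
|\langle u,(I-\Phi^\top\Phi)u'\rangle|\le\tfrac14\|u\|\|u'\|\quad\text{for all }u,u'\in\Sigma(2T)-\Sigma(2T).
\end{equation}
Let $z\in\Sigma(T)$ and $y=\Phi z+e$. Put $z^0=0$ and $z^{i+1}=P(z^i+\Phi^\top(y-\Phi z^i))$. Then $\|\Phi z\|^2\le\frac54\|z\|^2$, and $\|z-z^t\|\le2^{-t}\|z\|+6\|e\|$ for all $t$.
\end{lemma}
\begin{proof}
The first claim is~\eqref{eq:rip} with $u=u'=z$. Let $v=z^i+\Phi^\top(y-\Phi z^i)$ and $u=z^{i+1}-z$. By Lemma~\ref{lem:proj}, all iterates lie in $\Sigma(2T)$, and $\|v-z^{i+1}\|\le\|v-z\|$. Squaring this inequality and rearranging, we find
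\[
\|u\|^2\le2\langle u,v-z\rangle=2\langle u,(I-\Phi^\top\Phi)(z^i-z)\rangle+2\langle\Phi u,e\rangle.
\]
With~\eqref{eq:rip} it follows that $\|u\|\le\frac12\|z^i-z\|+3\|e\|$. Induction finishes the proof.
\end{proof}

If $P$ is applied to a perturbed vector $v+\xi$, the bound on $\|u\|$ grows by only $2\|\xi\|$. A backward stable singular value decomposition is therefore sufficient.

\begin{proof}[Proof of Lemmas~\ref{lem:rank} and~\ref{lem:path}]
Let $d=T(h+D+\log(2+J/T))$ in the rank case, and $d=Jh+T$ in the path case. We claim that there is a set $X$ of $\exp(O(d))$ vectors of norm at most $1$ such that
\begin{equation}\label{eq:hull}
\text{every unit vector in $\Sigma(2T)-\Sigma(2T)$ lies in $2\conv X$.}
\end{equation}

Assume this for the moment. Apply Theorem~\ref{thm:jl} with $\delta=\frac1{16}$ to all sums and differences of two elements of $X$. (If the logarithm of their number exceeds the dimension, take $\Phi=I$.) Polarization gives $|\langle x,(I-\Phi^\top\Phi)x'\rangle|\le\frac1{16}$ for $x,x'\in X$, and~\eqref{eq:hull} turns this into~\eqref{eq:rip}. Lemma~\ref{lem:iht} then provides the algorithm. An iteration consists of one multiplication by each of $\Phi$ and $\Phi^\top$ and one call of Algorithm~\ref{alg:proj}, so it takes the stated time.

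We prove~\eqref{eq:hull} in the path case first. A $J$-tuple of sequences of total cost at most $2T$ is determined by its $J$ initial terms and a word of length $Jh+2T$ over the three letters \emph{add}, \emph{reset} and \emph{write the current term}. Thus $\Sigma(2T)$ is a union of at most $h^J3^{Jh+2T}=\exp(O(d))$ subspaces of dimension $Jh$. For the sum of any two of them, put a $\frac12$-net of its unit ball into $X$. The net has at most $5^{2Jh}$ elements, and the ball lies in twice its convex hull.

In the rank case we argue as Cand\`es and Plan~\cite{CP} do for a single matrix. Here $\Sigma(2T)-\Sigma(2T)\subseteq\Sigma(4T)$. Let $\Omega$ be the set of elements of $\Sigma(4T)$ of norm at most $1$. There are at most $\binom{J+4T}{4T}$ choices of rank bounds $\ell_1,\ldots,\ell_J$. For each choice, the corresponding elements of $\Omega$ are the tuples $(P_jQ_j)_j$, where $P_j$ is $h\times\ell_j$, $Q_j$ is $\ell_j\times D$, and
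\[
\max_j\|P_j\|\le1\quad\text{and}\quad\sum_j\|Q_j\|_F^2\le1.
\]
These conditions describe the unit ball of a normed space of dimension at most $4T(h+D)$, on which the product map is $2$-Lipschitz. Hence $\Omega$ has a $\frac14$-net $X\subseteq\Omega$ of size at most $\binom{J+4T}{4T}17^{4T(h+D)}=\exp(O(d))$.

The difference between an element of $\Omega$ and a nearest point of $X$ lies in $\Sigma(8T)$. Splitting its singular value decompositions, we write it as a sum of two elements of $\Sigma(4T)$, each of norm at most $\frac14$. So $\Omega\subseteq X+\frac12\conv\Omega$. Iterating this inclusion gives $\Omega\subseteq2\conv X$.
\end{proof}

We can now define the measurement matrix. Assume first that $s\le k\Delta$, and recall the notation of Section~\ref{sec:stair}. Put $p=\lceil\log_2q\rceil$. We define three linear maps $E^{\hi}$, $E^{\md}$, $E^{\lo}$ from $\R^n$ to matrices with $K$ rows. They send the unit vector in window $w$ at offset $c\le s$ to the matrix whose $w$th row is
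\[
\varphi_h(c^{\hi}),\qquad\text{the unit vector of $\R^h$ with index $c^{\md}$},\qquad\varphi_p(c^{\lo}),
\]
respectively, and whose other rows vanish. Unit vectors with offset $c>s$ are sent to $0$. All three maps preserve the norm of every $x\in\M$.

Let $x\in\M$, and cut $E^{\hi}x$ and $E^{\md}x$ into $J=K/h\le3k/h$ bands. The rank of a band of $E^{\hi}x$ is at most the number of different high digits in it. By Lemma~\ref{lem:stair}(i), the ranks sum to at most $J+2k/h\le5k/h$. Lemma~\ref{lem:rank}, with $T=\lceil5k/h\rceil$ and $D=O(h)$, thus provides a matrix $\Phi^{\hi}$ with $O(k)$ rows. By Lemma~\ref{lem:stair}(ii), Lemma~\ref{lem:path} applies to $E^{\md}x$ with $T=2k$, and provides a matrix $\Phi^{\md}$ with $O(k)$ rows. We set
\[
Ax=\tfrac12\big(\Phi^{\hi}E^{\hi}x,\ \Phi^{\md}E^{\md}x,\ E^{\lo}x\big).
\]

\begin{algorithm}[ht]\caption{}\label{alg:main}
\inp $y=Ax+e$ and an integer $t$.\\
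\out A $k$-sparse $\Delta$-separated vector.
\begin{algorithmic}[1]
\State Split $2y$ into its three parts. From the first two, compute estimates $Z^{\hi}$ and $Z^{\md}$ of $E^{\hi}x$ and $E^{\md}x$ with $t$ iterations each. Let $Z^{\lo}$ be the third part.
\For{$w=1,\ldots,K$}
\State Decode row $w$ of $Z^{\lo}$ by Lemma~\ref{lem:code} to get $\hat a_w$ and a low digit.
\State Decode row $w$ of $Z^{\hi}$ to get a high digit.
\State As middle digit, take the position of an entry of largest absolute value in row $w$ of $Z^{\md}$.
\State If the digits specify an index of $[n]$ in window $w$, place $\hat a_w$ there.
\EndFor
\State Call the resulting vector $x'$. Obtain $x''$ by deleting, simultaneously, every entry of $x'$ that has another entry of at least the same absolute value at distance less than $\Delta$.
\State Keep the $k$ entries of $x''$ of largest absolute value, and return the result $\hat x$.
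\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s\le k\Delta$. The matrix $A$ has $O(k+Kp)=O(k\log q)$ rows, and every $x\in\M$ satisfies $\|Ax\|^2\le\frac14(\frac54+\frac54+1)\|x\|^2\le\|x\|^2$. In line~8 of Algorithm~\ref{alg:main} only adjacent windows have to be compared. The running time is therefore $tK\log^{O(1)}n$.

Let $\epsilon_w$ be the sum of the errors, in norm, of the $w$th rows of $Z^{\hi}$, $Z^{\md}$ and $Z^{\lo}$. By Lemmas~\ref{lem:rank} and~\ref{lem:path},
\[
\Big(\sum_w\epsilon_w^2\Big)^{1/2}=O(2^{-t}\|x\|+\|e\|).
\]
Lemma~\ref{lem:code} gives $|\hat a_w-a_w|=O(\epsilon_w)$. If all three digits of $c_w$ are found correctly, the error of $x'$ in window $w$ is thus $O(\epsilon_w)$. If the high or the low digit is wrong, then $|a_w|=O(\epsilon_w)$ by Lemma~\ref{lem:code}. If the middle digit is wrong, then $|a_w|\le2\epsilon_w$. In both cases the error in window $w$ is at most $|a_w|+|\hat a_w|=O(\epsilon_w)$. Consequently,
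\[
\|x-x'\|=O(2^{-t}\|x\|+\|e\|).
\]

Deleting entries outside the support of $x$ does not increase the error. Suppose that an index $i$ in the support is deleted because of an index $j$. Then $x_j=0$, and so $|x'_i|\le|x'_j-x_j|$. Each $j$ accounts for at most two such $i$. Hence $\|x-x''\|\le(1+\sqrt2)\|x-x'\|$. The vector $x''$ is $\Delta$-separated, and $\hat x$ is a nearest $k$-sparse vector to it, so that $\|x-\hat x\|\le2\|x-x''\|$. A constant number of additional iterations removes the constant in front of $2^{-t}$.

\medskip
Now let $s>k\Delta$. Here we do not split the offsets. Put $p=\lceil\log_2(\Delta+1)\rceil$, and let $E$ send the unit vector in window $w$ at offset $c$ to the matrix whose only non-zero row is $\varphi_p(c)$ in position $w$. If $x$ is $k$-sparse and $\Delta$-separated, then $Ex$ has the same norm as $x$ and at most $k$ non-zero rows. Lemma~\ref{lem:rank}, with $h=1$, $J=K$ and $T=k$, provides a matrix $\Phi$ with
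\[
O\big(k(p+\log(2+K/k))\big)=O(k\log(2+n/k))
\]
rows, where we used $\Delta\le2n/k$. As $n<2s$, this is $O(k\log(2+s/k))$. We set $A=\frac12\Phi E$, estimate $Ex$, decode every row by Lemma~\ref{lem:code}, and finish with lines~8 and~9 of Algorithm~\ref{alg:main}. The error and the running time are bounded as before.
\end{proof}

The theorem extends to signals outside the model. Set to zero all columns of $A$ that occur in no support of $\M$, and multiply the others by independent random signs, which the algorithm undoes at the end. Then $\E\|Az\|^2\le\|z\|^2$ for every fixed $z$. Treating the part of $x$ outside the model as noise, we obtain for every fixed $x\in\R^n$ and $e\in\R^m$
\[
\E\|x-\hat x\|\le2^{-t}\|x\|+(C+1)\dist(x,\M)+C\|e\|.
\]

The number of measurements cannot be reduced. A lower bound of this form is due to Foucart, Minner and Needham~\cite{FMN}. We include the short volume argument for our setting.

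\begin{proposition}\label{prop:lower}
Let $A$ be an $m\times n$ matrix with $\|Ax\|\le\|x\|$ on $\M$, and let $C\ge1$. If some algorithm, of any running time, achieves the error bound of Theorem~\ref{thm:main}, then $m=\Omega(k\log(2+s/k)/\log(1+4C))$.
\end{proposition}
\begin{proof}
For $x,x'\in\M$, the vector $Ax'$ is a noiseless measurement of $x'$ and a noisy measurement of $x$. Letting $t\to\infty$ we get $\|x-x'\|\le C\|A(x-x')\|$.

Put $g=\lfloor s/k\rfloor$. For each $j\in[k]$, choose a sign and an integer $u_j$ with $(j-1)g\le u_j\le jg$, and place $\pm1/\sqrt k$ at index $1+(j-1)\Delta+u_j$. This yields unit vectors in $\M$. By the Gilbert--Varshamov bound there are at least $(2g+2)^{k/6}$ choices of which any two differ for at least $k/4$ values of $j$. The corresponding vectors are at distance at least $\frac12$ from each other. Their images lie in the unit ball of $\R^m$ and are at distance at least $1/(2C)$ from each other. Comparing volumes gives $(2g+2)^{k/6}\le(1+4C)^m$.
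\end{proof}

It matters that the supports in $\M$ extend to separated sets of size exactly $k$. The class of all $k$-sparse $\Delta$-separated vectors, which is the one considered in~\cite{BS}, contains the model with $\lceil k/2\rceil$ spikes, whose slack is at least $(n-1)/2$. By Proposition~\ref{prop:lower}, this larger class requires $\Omega(k\log(2+n/k))$ measurements. The smaller count quoted in~\cite{BS} should therefore be read as a statement about $\M$. The second construction in the proof of Theorem~\ref{thm:main} applies to the larger class for every $s$. It uses $O(k\log(2+n/k))$ measurements, which is again optimal, and the same running time.

\section{Future work}

The exponents of the logarithms in our running times are large, and we have not implemented the algorithms. Most of the loss comes from the block size $b$. Can Theorem~\ref{thm:jl} be improved to time $O(N\log N)$ for all $d$ and $\delta$? For $s=O(k)$, can an iteration of the recovery algorithm be done in time $O(k)$?

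A second question concerns the $p$-spikes model of~\cite{BS}. We used that a window holds a single spike, so that its three digits can be found separately and then put together. Two spikes in one window may share a digit and cancel in that part of the measurements. We do not know whether sums of two signals from $\M$ can be recovered uniformly from $O(k\log(2+s/k))$ measurements in time $(n/\Delta)\log^{O(1)}n$.

\begin{thebibliography}{99}
\small

\bibitem{AC} N.~Ailon and B.~Chazelle, \emph{The fast Johnson--Lindenstrauss transform and approximate nearest neighbors}, SIAM J. Comput. \textbf{39} (2009).

\bibitem{AL} N.~Ailon and E.~Liberty, \emph{Fast dimension reduction using Rademacher series on dual BCH codes}, Discrete Comput. Geom. \textbf{42} (2009).

\bibitem{AR} N.~Ailon and H.~Rauhut, \emph{Fast and RIP-optimal transforms}, Discrete Comput. Geom. \textbf{52} (2014).

\bibitem{BBH} A.~Bandeira, M.~Boedihardjo and R.~van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math. \textbf{234} (2023).

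\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin, \emph{A simple proof of the restricted isometry property for random matrices}, Constr. Approx. \textbf{28} (2008).

\bibitem{Bl} T.~Blumensath, \emph{Sampling and reconstructing signals from a union of linear subspaces}, IEEE Trans. Inform. Theory \textbf{57} (2011).

\bibitem{BD} T.~Blumensath and M.~Davies, \emph{Iterative hard thresholding for compressed sensing}, Appl. Comput. Harmon. Anal. \textbf{27} (2009).

\bibitem{BS} H.~Bruhn and O.~Schaudt, \emph{Fast algorithms for Delta-separated sparsity projection}, arXiv:1712.06706 (2017).

\bibitem{CP} E.~Cand\`es and Y.~Plan, \emph{Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements}, IEEE Trans. Inform. Theory \textbf{57} (2011).

\bibitem{CDDR} S.~Chenakkod, M.~Derezi\'nski, X.~Dong and M.~Rudelson, \emph{Optimal embedding dimension for sparse subspace embeddings}, STOC 2024.

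\bibitem{CL} S.~Chi and J.~Lian, \emph{A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs}, arXiv:2611.37194 (2026).

\bibitem{FMN} S.~Foucart, M.~Minner and T.~Needham, \emph{Sparse disjointed recovery from noninflating measurements}, Appl. Comput. Harmon. Anal. \textbf{39} (2015).

\bibitem{GLPS} A.~Gilbert, Y.~Li, E.~Porat and M.~Strauss, \emph{Approximate sparse recovery: optimizing time and measurements}, STOC 2010.

\bibitem{GLPS2} A.~Gilbert, Y.~Li, E.~Porat and M.~Strauss, \emph{For-all sparse recovery in near-optimal time}, ACM Trans. Algorithms \textbf{13} (2017).

\bibitem{HDC} C.~Hegde, M.~Duarte and V.~Cevher, \emph{Compressive sensing recovery of spike trains using a structured sparsity model}, SPARS 2009.

\bibitem{JPSSS} V.~Jain, N.~Pillai, A.~Sah, M.~Sawhney and A.~Smith, \emph{Fast and memory-optimal dimension reduction using Kac's walk}, Ann. Appl. Probab. \textbf{32} (2022).

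\bibitem{KW} F.~Krahmer and R.~Ward, \emph{New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property}, SIAM J. Math. Anal. \textbf{43} (2011).

\bibitem{KC} A.~Kyrillidis and V.~Cevher, \emph{Sublinear time, approximate model-based sparse recovery for all}, arXiv:1203.4746 (2012).

\bibitem{MMS} A.~M\k{a}dry, S.~Mitrovi\'c and L.~Schmidt, \emph{A fast algorithm for separated sparsity via perturbed Lagrangians}, AISTATS 2018, arXiv:1712.08130.

\bibitem{NS} V.~Nakos and Z.~Song, \emph{Stronger $\ell_2/\ell_2$ compressed sensing; without iterating}, STOC 2019.

\bibitem{PS} E.~Porat and M.~Strauss, \emph{Sublinear time, measurement-optimal, sparse recovery for all}, SODA 2012.

\bibitem{RV} M.~Rudelson and R.~Vershynin, \emph{On sparse reconstruction from Fourier and Gaussian measurements}, Comm. Pure Appl. Math. \textbf{61} (2008).

\bibitem{Sp} D.~Spielman, \emph{Linear-time encodable and decodable error-correcting codes}, IEEE Trans. Inform. Theory \textbf{42} (1996).

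\end{thebibliography}

\end{document}
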